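# Exact Approximation Thresholds for Symmetric Criteria in Multi-Objective Submodular Optimization: Lotteries and Large Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

A system of $d$ monotone submodular objectives can be judged by its mean, by a trimmed mean, or by any other function of the distribution of its values. We determine how well such criteria can be maximized under a cardinality constraint $K$, in two settings: randomized allocations with arbitrary $d$ and $K$, and single sets with $K\ge C_\varepsilon\,d\log d$. To each distribution of values we associate an explicit family of degraded distributions, called its shadows. A randomized polynomial-time algorithm nearly reaches some shadow of any attainable distribution, and it is NP-hard to improve on any prescribed shadow. For bounded objectives, this gives the exact approximation curve of every continuous monotone criterion, attained by one algorithm that does not know the criterion. For unbounded objectives, it gives the exact approximation threshold of every mixture of quantiles with rational piecewise polynomial weights. For instance, the mean after discarding the lowest fraction $a$ and the highest fraction $b$ of the objectives has threshold $\big(\frac{e}{e-1}+\frac{a}{1-a-b}\big)^{-1}$.

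## 1. Introduction

Sensor placement, summarization and influence maximization often involve many submodular objectives $F_1,\dots,F_d$, one for each user or scenario. These must be aggregated into a single number before anything can be optimized. The average is submodular, so it can be approximated within $1-1/e$ (Nemhauser et al., 1978). The worst case can be approximated within the same factor when the allocation is randomized or the budget is large compared with $d$. However, the average may neglect most users, and the worst case may be dictated by a single one. Malherbe & Scaman (2022) therefore proposed to maximize a quantile. Finding it intractable, they replaced it with a smooth proxy.

Their work raises a general question. *Which ways of aggregating submodular objectives can be optimized efficiently, and what exactly does each of them cost?* The usual tools do not answer it, because a criterion that discards its lowest values is not concave. The algorithm must decide which objectives to give up without knowing which ones the optimum gives up.

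We answer the question for lotteries and for large budgets, by describing the distributions of values that an efficient algorithm can guarantee. Our contributions are:

1. the notion of a *shadow* of a distribution, with a proof that no prescribed shadow can be improved on unless P = NP (Theorem 3.4);
2. an algorithm, SPLITSAT, that nearly reaches some shadow of any attainable distribution (Theorem 4.1);
3. the exact approximability of all continuous monotone criteria on bounded objectives, and of all mixtures of quantiles satisfying a mild regularity condition (Theorems 4.2 and 4.3);
4. a characterization of the mixtures of quantiles with a positive threshold, and closed formulas for trimmed means, concave weights and single quantiles (Section 5).

Section 2 fixes the model and Section 3 introduces shadows. Section 4 presents the algorithm and its guarantees, and Section 5 computes thresholds. The proofs are in the appendix.

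**Related work.** The closest work is that of Malherbe & Scaman (2022). They show that the $p$-th quantile is inapproximable, and obtain a ratio $\ln 2/(\lceil pd\rceil\ln 4d)$ with $K\lceil\ln 4d\rceil$ elements. Their hardness result is inherited from the worst-case problem (Krause et al., 2008). That obstacle disappears for lotteries (Chen et al., 2017) and for large budgets (Udwani, 2018; Spaeh & Miyauchi, 2025), where the worst case admits a ratio $1-1/e-\varepsilon$. Our budget condition has the same order as that of Spaeh & Miyauchi. Lotteries have also been used for the conditional value at risk, another concave criterion (Ohsaka & Yoshida, 2017; Wilder, 2018). For constant $d$, Chekuri et al. (2009) approximate the whole Pareto set within $1-1/e-\varepsilon$, so the additional losses found here appear only as $d$ grows. Shi et al. (2018) give bicriteria algorithms for multi-covering with outliers, and Barman et al. (2021) obtain tight Poisson-type ratios for sums of concave functions of coverage counts. Our result has the same form as the theorem of Raghavendra (2008) for constraint satisfaction, in which one algorithm is optimal for a whole family of problems.

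We borrow several techniques. The algorithm builds on the Poisson clock analysis of Calinescu et al. (2007), on round-or-cut (Carr et al., 2000), and on swap rounding (Chekuri et al., 2009). It removes large marginals as in Udwani (2018) and Spaeh & Miyauchi (2025). The reduction uses the partition gadget of Feige (1998) and a sampling step similar to fortification (Moshkovitz, 2014). The new ingredients are a relaxation that splits the fractional solution by target value, separately for each objective, and a reduction that hides those target values in random functions of the labels.

## 2. Problem Statement and Preliminaries

**Setup.** Let $F_1,\dots,F_d$ be non-negative, non-decreasing submodular functions on a ground set $\mathcal V$ of $n\ge K\ge1$ elements. They are given by value oracles, and their values are rationals of polynomial length. We write $F_i(e|A)=F_i(A\cup\{e\})-F_i(A)$. We consider two models.

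- In the **lottery model**, an *allocation of size $K$* is a distribution $S$ over sets of at most $K$ elements, and $F_i(S)$ is the expected value of $F_i$. The algorithm outputs an efficient sampler. There is no restriction on $d$ or $K$.
- In the **set model**, an allocation of size $K$ is a set of at most $K$ elements. Every algorithmic result of accuracy $\varepsilon$ in this model assumes a large budget: $K\ge C_\varepsilon\,d\ln(2d)$, with $C_\varepsilon=O(\varepsilon^{-3})$.

The benchmark is the best allocation of size $K$. The algorithm may use size $\beta K$, where $\beta\ge1$ is a fixed rational and $\beta K$ is an integer. The standard problem is $\beta=1$. Unless stated otherwise, each result holds in both models.

**Profiles and Criteria.** The *profile* of an allocation $S$ is the law $\frac1d\sum_i\delta_{F_i(S)}$. For a law $\nu$ on $\mathbb R_+$, let $\bar\nu(u)=\nu((u,\infty))$. We say that $\nu'$ *dominates* $\nu$ if $\bar\nu'\ge\bar\nu$. We use the distance $W(\nu,\nu')=\int_0^\infty|\bar\nu-\bar\nu'|$, which is the least value of $\mathbb E|X-X'|$ over couplings of the two laws.

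A *criterion* is a function $\Psi$ of a law on $[0,1]$ that is continuous for $W$ and non-decreasing for domination. By compactness, its modulus of continuity $\omega_\Psi(\varepsilon)$ tends to $0$ with $\varepsilon$. We write $\Psi(S)$ for the value of $\Psi$ on the profile of $S$, and $\Psi(X)$ for its value on the law of a random variable $X$. The goal is to approach
$$\mathrm{OPT}_\Psi=\max\{\Psi(S): S\text{ is an allocation of size }K\}.$$

**Motivating Examples.** Every expected utility $\frac1d\sum_i\psi(F_i(S))$ with $\psi$ continuous and non-decreasing is a criterion, whether or not $\psi$ is concave. So are the biased expectations of Malherbe & Scaman.

Our main examples are the *mixtures of quantiles*. Let $Q_p(\nu)=\min\{u:\nu([0,u])\ge p\}$. A *distortion* is a continuous non-decreasing function $h:[0,1]\to[0,1]$ with $h(0)=0$ and $h(1)=1$. It defines
$$\Psi_h(\nu)=\int_0^1Q_{1-s}(\nu)\,dh(s)=\int_0^\infty h(\bar\nu(u))\,du.\tag{1}$$
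Thus $\Psi_h$ gives weight $h(j/d)-h((j-1)/d)$ to the $j$-th largest objective. It is homogeneous, so it needs no bound on the values. The trimmed mean that discards the lowest fraction $a$ and the highest fraction $b$, with $a+b<1$, corresponds to $h(s)=\min\{1,(s-b)_+/(1-a-b)\}$.

## 3. Shadows of a Profile

### 3.1. Definition and Generic Properties

Throughout, let $g(y)=1-e^{-\beta y}$.

**Definition 3.1** (Poisson maximum)**.** For a finitely supported law $\nu$ on $\mathbb R_+$, let
$$\rho(\nu)=\rho_\beta(\nu)=\int_0^\infty g(\bar\nu(u))\,du.$$

This is the expected maximum of a Poisson($\beta$) number of independent draws from $\nu$, an empty maximum being $0$. If $\nu$ has masses $P_1,\dots,P_m$ at $v_1<\dots<v_m$, then
$$\rho(\nu)=\sum_{j=1}^m v_j\,(1-e^{-\beta P_j})\,e^{-\beta(P_{j+1}+\dots+P_m)}.\tag{2}$$

**Definition 3.2** (Shadow)**.** A *decomposition* of a finitely supported law $\nu$ is a finite mixture $\nu=\sum_kw_k\nu_k$. Its *shadow* is the law $\sum_kw_k\,\delta_{\rho(\nu_k)}$. A shadow of $\nu$ is the shadow of one of its decompositions.

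To interpret this, suppose that the optimum has profile $\nu$. An efficient algorithm cannot tell which objective receives which value. It can only sort the objectives into classes, the values in class $k$ having law $\nu_k$. Each objective of class $k$ then obtains $\rho(\nu_k)$. Decompositions are the signalling schemes of Bayesian persuasion (Kamenica & Gentzkow, 2011), here chosen by an adversary.

For example, let $\beta=1$ and suppose that the optimum gives $1$ to half of the objectives and $0$ to the others. One shadow gives $1-1/e$ to half of the objectives. Another gives $1-e^{-1/2}$ to all of them.

**Proposition 3.3.** *The map $\rho$ is positively homogeneous and $\beta$-Lipschitz for $W$. If $X\sim\nu$, then $g(1)\,\mathbb EX\le\rho(\nu)\le\beta\,\mathbb EX$. Moreover, $\rho_{t\beta}\ge t\rho_\beta$ for $t\in[0,1]$.*

### 3.2. Shadows as Computational Barriers

A decomposition is *rational* if its weights, atoms and masses are rational.

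**Theorem 3.4** (Every shadow is a barrier)**.** *Fix $\varepsilon>0$ and a rational decomposition $\nu=\sum_kw_k\nu_k$ on $[0,1]$. Consider instances made of explicit weighted coverage functions with values in $[0,1]$, where objective $i$ has a class $k(i)$ and class $k$ contains $w_kd$ objectives. It is NP-hard to distinguish the following cases.*

- *Yes: some set of $K$ elements has profile exactly $\nu$.*
- *No: every set or lottery $S$ of size $\beta K$ satisfies*
$$\frac1d\sum_{i=1}^d\big(F_i(S)-\rho(\nu_{k(i)})\big)_+\le\varepsilon.$$

*This holds even when $K\ge d^2$, $d$ exceeds any given constant, and all marginals are below any given positive constant.*

In particular, the hard instances satisfy the large-budget condition.

## 4. The SPLITSAT Algorithm

### 4.1. Definition of SPLITSAT

The algorithm receives a target law $\nu$ with atoms $v_1<\dots<v_m$. Its variables are a fractional set $x\in[0,1]^n$, numbers $P_{ij}\ge0$, and vectors $x^{ij}\in\mathbb R_+^n$. One may read $P_{ij}$ as the probability that objective $i$ is assigned the value $v_j$, and $x^{ij}$ as the part of $x$ associated with this event. The constraints are
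$$\sum_ex_e\le K,\qquad\sum_jP_{ij}=1,\qquad\frac1d\sum_iP_{ij}=\nu(\{v_j\}),\qquad\sum_jx^{ij}=x,\tag{3}$$
and, for all $i$, $j$ and $A\subseteq\mathcal V$,
$$\sum_ex^{ij}_e\,F_i(e|A)\ \ge\ P_{ij}\,\big(v_j-F_i(A)\big).\tag{4}$$

We do not solve this system exactly. We test (4) only on the random sets that occur in the analysis. The number $M$ of repetitions is polynomial and is fixed in the proof.

**Algorithm 1** SPLITSAT

```
Require: F_1,...,F_d, budget K, target ν, accuracy ε
 1: η ← ε/5;  N ← ⌈βn/η⌉
 2: run the ellipsoid method on (3)-(4); for each candidate point:
 3:    if a linear constraint other than (4) fails: cut, next candidate
 4:    for i = 1,...,d, repeat M times:
 5:       A ← ∅
 6:       for j = 1,...,m, repeat N times:
 7:          if (4) fails for (i,j,A): cut, next candidate
 8:          add each e to A independently with probability β x_e^{ij}/N
 9:    accept the candidate and stop the ellipsoid method
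10: if the system was declared empty: return "infeasible"
11: q ← min(1, βx) coordinatewise;  ν_i ← Σ_j P_ij δ_{v_j}
12: return the swap rounding of q, and the laws ν_1,...,ν_d
```

In the set model, line 12 first selects a few greedy elements for each objective and rounds with the remaining budget.

The random set built for objective $i$ is dominated by one and the same vector $q$, whatever $i$ is. Each objective can therefore analyse the rounding in its own order. Exposing the pieces $x^{ij}$ by increasing target value produces exactly formula (2).

### 4.2. Approximation Guarantees

**Control on Profiles.** The first guarantee is the converse of Theorem 3.4.

**Theorem 4.1** (Some shadow is reached)**.** *Let $\varepsilon,\delta\in(0,1/2)$ and let $\nu$ be a finitely supported rational law. In the set model, assume $K\ge375\,\varepsilon^{-3}d\ln(2d)$. SPLITSAT runs in time polynomial in the input size, $1/\varepsilon$ and $\log(1/\delta)$. It answers "infeasible" only if no allocation of size $K$ has a profile dominating $\nu$. With probability at least $1-\delta$, it either gives this answer or returns an allocation $\hat S$ of size $\beta K$ and a decomposition $\nu=\frac1d\sum_i\nu_i$ such that*
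$$F_i(\hat S)\ge(1-\varepsilon)\,\rho(\nu_i)\qquad\text{for all }i.$$

**Control on All Criteria.** For a criterion $\Psi$ and $c\le\Psi(\delta_1)$, define
$$\Gamma_\Psi(c)=\inf\{\Psi(\mu):\ \mu\text{ is a shadow of a law }\nu\text{ on }[0,1]\text{ with }\Psi(\nu)\ge c\}.$$
This definition involves neither set functions nor computation.

**Theorem 4.2** (Exact approximation curve)**.** *Assume that the objectives take values in $[0,1]$, and fix $\varepsilon>0$.*

*(i) There is a randomized polynomial-time algorithm, which is not given any criterion, that returns $2^{O(1/\varepsilon)}$ allocations of size $\beta K$ (lotteries, or sets if the budget is large). With high probability, for all criteria $\Psi$ simultaneously, the list contains an allocation $\hat S$ with*
$$\Psi(\hat S)\ge\Gamma_\Psi(\mathrm{OPT}_\Psi)-\omega_\Psi(\varepsilon).$$

*(ii) For every criterion $\Psi$ and every $c\le\Psi(\delta_1)$, it is NP-hard to distinguish instances with $\mathrm{OPT}_\Psi\ge c$ from instances in which every allocation of size $\beta K$ has value at most $\Gamma_\Psi(c)+\varepsilon$. This holds even when $K\ge d^2$.*

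Hence, unless NP $\subseteq$ BPP, an algorithm designed for one particular criterion cannot have a better worst-case curve. The list can be computed first and the criterion chosen afterwards.

**Control on Mixtures of Quantiles.** For a distortion $h$, define
$$\alpha(h)=\inf\Big\{\frac{\Psi_h(\mu)}{\Psi_h(\nu)}:\ \Psi_h(\nu)>0,\ \mu\text{ is a shadow of }\nu\Big\}.$$
We call $h$ *tame* if the numbers $h(j/d)$ are rationals computable in time polynomial in $d$, and the positive ones are at least $d^{-O(1)}$. Piecewise polynomial distortions with rational coefficients and breakpoints are tame.

**Theorem 4.3** (Exact approximation ratio)**.** *Fix a distortion $h$ and $\varepsilon>0$. It is NP-hard to approximate $\mathrm{OPT}_{\Psi_h}$ within $\alpha(h)+\varepsilon$ using size $\beta K$, even when $K\ge d^2$. If $h$ is tame, the ratio $(1-\varepsilon)\alpha(h)$ is achieved in randomized polynomial time (by a lottery, or by a set if the budget is large), with no bound on the values of the objectives.*

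**Remark 4.4** (Small marginals)**.** Suppose that the objectives take values in $[0,1]$ and have marginals at most $\tau$. By integrating the tail bound of Fact A.1, a single set drawn from the lottery falls short of each guarantee by at most $\sqrt{2\pi\tau}$ in expectation. Keeping the draw with the least average shortfall among a few, we obtain Theorem 4.2(i) for single sets and *arbitrary* $d$ and $K$, with $\varepsilon$ replaced by $\varepsilon+O(\sqrt\tau)$.

**Remark 4.5** (Matroids)**.** For lotteries and $\beta=1$, the first constraint of (3) can be replaced by membership in a matroid polytope. The proofs are unchanged, so the same guarantees hold under any matroid constraint.

## 5. Explicit Thresholds

We first determine when $\alpha(h)$ is positive. Let $\check h$ be the largest convex function below $h$, and let $c(h)=\inf\{\check h(s)/h(s):h(s)>0\}$.

**Theorem 5.1** (Dichotomy)**.** *For every distortion $h$,*
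$$g(1)\,c(h)\le\alpha(h)\le\min\{g(1),\ \beta\,c(h)\}.$$

Unless NP $\subseteq$ BPP, a tame mixture of quantiles thus has a constant-factor approximation in our two models if and only if its distortion is within a constant factor of a convex function. Multiplying the budget by a constant does not move this boundary.

The next result covers all concave distortions of finite slope, which favour the best objectives, together with their trimmed versions.

**Theorem 5.2** (Closed form)**.** *Let $b\in[0,1)$, and let $H$ be a concave distortion with finite slope $L$ at $0$. For $h(s)=H\big((s-b)_+/(1-b)\big)$,*
$$\frac1{\alpha(h)}=\max_{t\in[0,1]}\Big\{\frac{H(t)}{1-e^{-\beta}}+\frac{L(1-t)}\beta\Big\}.$$
*In particular, for the mean after discarding the lowest fraction $a$ and the highest fraction $b$,*
$$\frac1{\alpha(h)}=\frac1{1-e^{-\beta}}+\frac{a}{\beta(1-a-b)}.$$

In the last formula, the first term is the usual cost of submodularity. The second is the cost of not knowing the outliers. It diverges as the trimmed mean shrinks to a single quantile, so for a single quantile we allow the algorithm a slightly higher level than the benchmark.

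**Corollary 5.3** (Single quantiles)**.** *Fix $0<p\le p'<1$ and $\varepsilon>0$, and let $\alpha=1-e^{-\beta(1-p/p')}$. A randomized polynomial-time algorithm finds an allocation $\hat S$ of size $\beta K$ (a lottery, or a set if the budget is large) with $Q_{p'}(\hat S)\ge(\alpha-\varepsilon)\,\mathrm{OPT}_{Q_p}$. Achieving $\alpha+\varepsilon$ is NP-hard, even when $K\ge d^2$.*

Taking $p'=p$ shows that a quantile remains inapproximable with lotteries, with large budgets, and with any constant budget increase. The worst case, in contrast, admits a constant ratio in both models. Table 1 collects some values.

| Criterion | Threshold for $\beta=1$ |
|---|---|
| Tame convex distortion (mean, lower-tail mean) | $1-1/e\approx0.632$ |
| Mean without the lowest 20% | $\big(\frac e{e-1}+\frac14\big)^{-1}\approx0.546$ |
| Interquartile mean | $\big(\frac e{e-1}+\frac12\big)^{-1}\approx0.480$ |
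| Mean of the best half | $\big(\frac e{e-1}+1\big)^{-1}\approx0.387$ |
| $Q_{2p}$ against the optimal $Q_p$ | $1-e^{-1/2}\approx0.393$ |
| Median | $0$ |

*Table 1. Exact thresholds for lotteries and for sets with a large budget.*

## 6. Conclusion

For lotteries and for large budgets, the approximability of a continuous symmetric criterion is given by its worst shadow, and one algorithm attains it. Two limitations remain. First, SPLITSAT uses the ellipsoid method and is not meant to be practical. Second, we do not characterize single sets when $d$ is large compared with $K$ and the marginals are large. Our hardness results still apply there, but they are not always tight. For example, the mean of the lowest tenth has no constant approximation in that regime, by the hardness of maximum coverage (Feige, 1998).

## A. Known Results Used in the Proofs

The multilinear extension $\tilde f(q)$ is the expected value of $f$ on a set containing each $e$ independently with probability $q_e$. If $f$ is non-negative, monotone and submodular, then $\tilde f$ is non-decreasing and concave along non-negative directions. In particular, $\tilde f(tq)\ge t\tilde f(q)$ for $t\in[0,1]$.

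**Fact A.1** (Swap rounding; Chekuri et al., 2009, Theorem 1.4)**.** Given a point $q$ of a matroid polytope, one can draw in polynomial time an independent set $R$ with the following property. For every monotone submodular $f$ with $f(\emptyset)=0$, we have $\mathbb Ef(R)\ge\mu:=\tilde f(q)$. If moreover $\mu>0$ and the marginals of $f$ are at most $\Delta$, then $\mathbb P(f(R)\le\mu-t)\le\exp(-t^2/(8\mu\Delta))$ for all $t>0$.

**Fact A.2** (Ellipsoid method; Grötschel et al., 1988, Section 6.4)**.** Given a separation oracle for a rational polyhedron, one can find a point in it, or correctly declare it empty, in time polynomial in the dimension and in a bound on the encoding length of each defining inequality.

**Fact A.3** (Label Cover; Arora et al., 1998; Raz, 1998; regular form from Feige, 1998)**.** For every $\delta>0$ there are alphabets $\Sigma,\Sigma'$ for which the following is NP-hard. The input is a biregular bipartite graph on $(\mathcal A,\mathcal B)$, with $|\mathcal B|\le|\mathcal A|$, and a map $\pi_{ab}:\Sigma\to\Sigma'$ on each edge. An edge is satisfied if $\pi_{ab}$ sends the label of $a$ to the label of $b$. One must distinguish instances where some labeling satisfies all edges from instances where every labeling satisfies at most a fraction $\delta$.

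**Fact A.4** (Distortions)**.** Consider non-negative random variables on a finite probability space. If $h$ is concave, then $\Psi_h$ is subadditive, and hence convex. If $h$ is convex, then $\Psi_h(\mathbb E[X|\mathcal G])\ge\Psi_h(X)$ for every $\sigma$-field $\mathcal G$.

Indeed, a concave $h$ is a uniform limit of positive combinations of functions $\min(s,t)$, for which (1) equals $\min_{c\ge0}\{tc+\mathbb E(X-c)_+\}$. A convex $h$ is a uniform limit of positive combinations of functions $(s-t)_+$, for which (1) equals $\max_{c\ge0}\{\mathbb E\min(X,c)-tc\}$.

## B. Proofs of the Results

**Proof of Proposition 3.3.** Homogeneity is a change of variable. The other claims follow by integrating $|g(y)-g(y')|\le\beta|y-y'|$, $\ g(1)y\le g(y)\le\beta y$ and $g(ty)\ge tg(y)$. ∎

**Proof of Theorem 3.4.** We use integers $r\ge2$, $\Lambda\ge1$, $M\ge3$ and a number $\delta>0$, all constants chosen at the end. Start from an instance of Fact A.3. By taking disjoint copies, we may assume that $|\mathcal B|$ exceeds any given constant and that $\beta|\mathcal A|$ is an integer.

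*Ground set.* A *block* is a tuple $\mathbf a\in\mathcal A^M$. Let $\mathcal V=\mathcal A^M\times\Sigma^M$ and $K=|\mathcal A|^M$. For $S\subseteq\mathcal V$, let $S(\mathbf a)=\{\sigma:(\mathbf a,\sigma)\in S\}$.

A *probe* of $b\in\mathcal B$ is a random pair $\xi=(\mathbf a,t)$. Here $t$ is uniform in $[M]$, the vertex $a_t$ is a uniform neighbour of $b$, and the other coordinates of $\mathbf a$ are independent and uniform in $\mathcal A$. If $b$ is uniform, then $\mathbf a$ is uniform by biregularity. The *list* of the probe is
$$L_S(b,\xi)=\{\pi_{a_tb}(\sigma_t):\sigma\in S(\mathbf a)\}\subseteq\Sigma'.$$
Draw $r$ independent probes $\xi_1,\dots,\xi_r$ of $b$ and a uniformly random map $\chi:\Sigma'\to[r]$. The random set of *collected labels* is
$$C_S(b)=\{\lambda\in\Sigma':\lambda\in L_S(b,\xi_{\chi(\lambda)})\}.$$

*Objectives.* For each vertex $b$, class $k$ and map $\varphi:\Sigma'\to\operatorname{supp}\nu_k$, define
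$$F_{b,k,\varphi}(S)=\mathbb E\Big[\max_{\lambda\in C_S(b)}\varphi(\lambda)\Big],$$
an empty maximum being $0$. For fixed probes and $\chi$, the maximum has the form $\max_{e\in S}c_e$ with $c_e\in[0,1]$, which is a weighted coverage function. The expectation has polynomially many terms, so $F_{b,k,\varphi}$ is an explicit weighted coverage function.

We repeat each objective so that a uniformly random objective has the following law: $b$ is uniform, $k$ is independent of $b$ with law $(w_k)$, and the values $\varphi(\lambda)$ are independent with law $\nu_k$. By rationality, this can be done with $d=D|\mathcal B|$ for a constant $D$. So $K\ge|\mathcal B|^3\ge d^2$ when $|\mathcal B|$ is large. An element matters only when its block is probed, so all marginals are at most $r|\mathcal A|^{1-M}$.

*Yes case.* Take a labeling that satisfies all edges, and let $\lambda_b$ be the label of $b$. Let $S$ contain each block together with its tuple of labels. Then $|S|=K$ and every list of $b$ equals $\{\lambda_b\}$. Hence $C_S(b)=\{\lambda_b\}$ and $F_{b,k,\varphi}(S)=\varphi(\lambda_b)$. The profile of $S$ is exactly $\nu$.

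*No case.* The quantity to be bounded is convex in $(F_i(S))_i$, so it suffices to treat a set $S$ with $|S|\le\beta K$.

*Step 1: lists are short.* Delete the elements of $S$ in all blocks with $|S(\mathbf a)|>\Lambda$. These blocks form a fraction at most $\beta/\Lambda$ of all blocks. For uniform $b$, one of the $r$ probes meets such a block with probability at most $r\beta/\Lambda$. The deletion therefore lowers the average objective by at most $r\beta/\Lambda$. From now on $S$ denotes the remaining set and $\ell(\mathbf a)=|S(\mathbf a)|$. We have $\ell\le\Lambda$ and $\mathbb E\ell\le\beta$.

*Step 2: lists rarely meet.* Let $c(b)$ be the probability that the lists of two independent probes of $b$ intersect. Define a random labeling, independently at each vertex.

- A vertex $b$ draws a probe and takes a uniform label from its list.
- A vertex $a$ draws a uniform $t$, a uniform block with $a_t=a$, and a uniform $\sigma\in S(\mathbf a)$. It takes the label $\sigma_t$.

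When a set is empty, the label is arbitrary. For a uniform edge $(a,b)$, and conditionally on $b$, the pairs drawn by its two ends are independent probes of $b$. If their lists intersect, the edge is satisfied with probability at least $\Lambda^{-2}$. Therefore
$$\mathbb E_b\,c(b)\le\Lambda^2\delta.\tag{5}$$

*Step 3: the budget is evenly spread.* Let $\bar\ell(b)$ be the mean of $\ell(\mathbf a)$ over a probe of $b$. Let $\ell_t(a)=\mathbb E[\ell(\mathbf a)\,|\,a_t=a]$ for a uniform block. The variables $\ell_t(a_t)-\mathbb E\ell$ are the projections of $\ell$ on $M$ mutually orthogonal subspaces. Hence $\sum_t\operatorname{Var}\ell_t\le\operatorname{Var}\ell\le\Lambda^2$.

Now $\bar\ell(b)$ is the average of $\ell_t(a)$ over $t$ and over the neighbours $a$ of $b$. Jensen's inequality gives $\mathbb E_b(\bar\ell(b)-\mathbb E\ell)^2\le\Lambda^2/M$, and so
$$\mathbb E_b(\bar\ell(b)-\beta)_+\le\Lambda/\sqrt M.\tag{6}$$

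*Step 4: the mean over $\varphi$.* Fix $b$, $k$ and $u\in[0,1]$, and put $y=\bar\nu_k(u)$. Let $J$ be the sum of the sizes of the $r$ lists, so that $\mathbb EJ\le r\bar\ell(b)$. The lists are pairwise disjoint except with probability at most $r^2c(b)$. When they are, each of their $J$ labels is collected and has $\varphi(\lambda)>u$ with probability $y/r$, independently of the others. By concavity in $J$,
$$\mathbb P\Big(\max_{C_S(b)}\varphi>u\Big)\le r^2c(b)+1-(1-y/r)^{r\bar\ell(b)}.$$
Since $r\ge2$, we have $-r\ln(1-y/r)\le y+1/r$. Also,
$$\bar\ell(b)(y+1/r)\le\beta y+\beta/r+2(\bar\ell(b)-\beta)_+.$$
The function $1-e^{-z}$ is 1-Lipschitz on $\mathbb R_+$. Integrating over $u\in[0,1]$ thus gives
$$\mathbb E_\varphi F_{b,k,\varphi}(S)\le\rho(\nu_k)+\beta/r+2(\bar\ell(b)-\beta)_++r^2c(b).\tag{7}$$

*Step 5: the variance over $\varphi$.* Let $C,C'$ be independent copies of $C_S(b)$. For fixed disjoint $C$ and $C'$, the maxima of $\varphi$ over them are independent. Therefore
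$$\operatorname{Var}_\varphi F_{b,k,\varphi}(S)=\mathbb E_{C,C'}\operatorname{Cov}_\varphi\big(\max_C\varphi,\max_{C'}\varphi\big)\le\mathbb P(C\cap C'\ne\emptyset)\le r^2c(b).\tag{8}$$

Combining Step 1 with (5)–(8) and the Cauchy–Schwarz inequality, the original set satisfies
$$\frac1d\sum_i\big(F_i(S)-\rho(\nu_{k(i)})\big)_+\le\frac\beta r+\frac{r\beta}\Lambda+\frac{2\Lambda}{\sqrt M}+r^2\Lambda^2\delta+r\Lambda\sqrt\delta.$$
Choosing $r$, then $\Lambda$, then $M$ and $\delta$ makes this at most $\varepsilon$. ∎

**Proof of Theorem 4.1.** *Feasibility.* Suppose that an allocation $T$ of size $K$ has a profile dominating $\nu$. A monotone coupling gives numbers $P_{ij}$ as in (3) such that $P_{ij}>0$ implies $F_i(T)\ge v_j$. Let $x_e$ be the probability that $T$ selects $e$, and let $x^{ij}=P_{ij}x$. Monotonicity and submodularity give $\sum_ex_eF_i(e|A)\ge F_i(T)-F_i(A)$ for all $A$, which implies (4). So the system is non-empty.

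*The ellipsoid phase.* Until a candidate is accepted, every answer given to the ellipsoid method is a valid violated inequality. By Fact A.2, after at most $I$ candidates, with $I$ polynomial, we have either accepted a point or correctly declared the system empty. A feasible point is always accepted.

Call a candidate *safe* if, for each $i$ and each of the $mN$ steps of the process in lines 5–8, run without interruption, the test of line 7 fails with probability at most $\eta$. An unsafe candidate is accepted with probability at most $(1-\eta)^M$. With $M=\lceil\eta^{-1}\ln(2I/\delta)\rceil$, the probability of ever accepting an unsafe candidate is at most $\delta/2$. Assume now that a safe candidate has been accepted.

*Value of the process.* Fix $i$ and consider one step at level $j$, with current set $A$. The inclusion probabilities in line 8 sum to at most $\beta n/N\le\eta$. So the sampled set is exactly $\{e\}$ with probability at least $(1-\eta)\beta x_e^{ij}/N$. Put $\beta'=(1-\eta)\beta$. By monotonicity, the expected gain given $A$ is at least
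$$\frac{\beta'}N\sum_ex^{ij}_eF_i(e|A).$$
This sum is always non-negative, and it satisfies (4) with probability at least $1-\eta$. Put $v_j'=(1-\eta)v_j$ and $\theta=\beta'P_{ij}/N\in[0,1]$. Since $F_i\ge0$, the next set $A'$ satisfies
$$\mathbb EF_i(A')\ge(1-\theta)\,\mathbb EF_i(A)+\theta v_j'.$$

Let $y_j$ be the expected value of $F_i$ after level $j$, with $y_0=F_i(\emptyset)$. Iterating $N$ times gives
$$y_j\ge(1-\theta)^Ny_{j-1}+\big(1-(1-\theta)^N\big)v'_j.$$
Define $z_0=0$ and $z_j=e^{-\beta'P_{ij}}z_{j-1}+(1-e^{-\beta'P_{ij}})v_j'$. Because the levels increase, $z_{j-1}\le v_j'$. Together with $(1-\theta)^N\le e^{-\beta'P_{ij}}$, this gives $y_j\ge z_j$ by induction. By (2) and Proposition 3.3,
$$y_m\ge z_m=(1-\eta)\rho_{\beta'}(\nu_i)\ge(1-\eta)^2\rho(\nu_i).$$

The final set of the process contains the elements independently. It contains $e$ with probability at most $\min(1,\beta\sum_jx_e^{ij})=q_e$. Hence
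$$\tilde F_i(q)\ge(1-\eta)^2\rho(\nu_i)\qquad\text{for all }i.\tag{9}$$
By (3), we also have $\frac1d\sum_i\nu_i=\nu$ and $\sum_eq_e\le\beta K$.

*Lottery model.* Apply Fact A.1 to the functions $F_i-F_i(\emptyset)$ and to the constraint $|R|\le\beta K$. The resulting lottery has $F_i(\hat S)\ge\tilde F_i(q)$ for all $i$, and (9) concludes.

*Set model.* Let $r=\lceil2\eta^{-2}\ln(2d)\rceil$. Let $S_0$ be the union over $i$ of the first $r$ greedy elements for $F_i$. The budget assumption gives $|S_0|\le dr\le\eta K$. Greedy gains are non-increasing, so $F_i(e|S_0)\le F_i(S_0)/r$ for all $e$ and $i$.

Draw $R$ by swap rounding of $(1-\eta)q$ under the constraint $|R|\le\beta K-|S_0|$, and put $S=S_0\cup R$. Fix $i$, and let
$$s=F_i(S_0),\qquad f=F_i(S_0\cup\cdot)-s,\qquad\mu=\tilde f((1-\eta)q).$$
By (9), $s+\mu\ge\tilde F_i((1-\eta)q)\ge(1-\eta)^3\rho(\nu_i)$. If $\mu=0$, then $F_i(S)\ge s+\mu$ surely. Otherwise $s>0$, and Fact A.1 with $\Delta=s/r$ gives
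$$\mathbb P\big(F_i(S)<(1-\eta)(s+\mu)\big)\le\exp\Big(-\frac{\eta^2r(s+\mu)^2}{8s\mu}\Big)\le e^{-\eta^2r/2}\le\frac1{2d}.$$
With probability at least $1/2$, we thus have $F_i(S)\ge(1-\eta)^4\rho(\nu_i)$ for all $i$.

Finally, compute rationals $\rho_i\in[(1-\eta)\rho(\nu_i),\rho(\nu_i)]$ and make $\lceil\log_2(2/\delta)\rceil$ draws. Keep one with $F_i(S)\ge(1-\eta)^4\rho_i$ for all $i$. Such a draw exists except with probability $\delta/2$, and $(1-\eta)^5\ge1-\varepsilon$. ∎

**Proof of Theorem 4.2.** (i) Let $G=\max\{3,\lceil(2\beta+1)/\varepsilon\rceil\}$. Run SPLITSAT with accuracy $1/G$ on every law on $[0,1]$ whose atoms and masses are multiples of $1/G$. There are $\binom{2G}G\le4^G$ such laws, and with high probability all runs satisfy Theorem 4.1.

Let $\nu^\star$ be the profile of any allocation of size $K$. Round its values down to multiples of $1/G$, and then do the same with its tail probabilities. This gives a target $\nu$ dominated by $\nu^\star$, with $W(\nu,\nu^\star)\le2/G$. On this target, the algorithm returns $\hat S$ and $\nu=\frac1d\sum_i\nu_i$ with $F_i(\hat S)\ge\rho(\nu_i)-1/G$.

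Apply to each $\nu_i$ the transition kernel of an optimal coupling from $\nu$ to $\nu^\star$. This gives a decomposition $\nu^\star=\frac1d\sum_i\nu_i^\star$ with $\frac1d\sum_iW(\nu_i,\nu_i^\star)\le2/G$. Let $\mu$ be its shadow. By Proposition 3.3,
$$\frac1d\sum_i\big(\rho(\nu_i^\star)-F_i(\hat S)\big)_+\le\frac{2\beta+1}G\le\varepsilon.$$
The empirical law of the numbers $\min\{F_i(\hat S),\rho(\nu_i^\star)\}$ is dominated by the profile of $\hat S$, and lies within distance $\varepsilon$ of $\mu$. Hence $\Psi(\hat S)\ge\Psi(\mu)-\omega_\Psi(\varepsilon)$ for every criterion. Taking $\nu^\star$ optimal for $\Psi$ proves (i).

(ii) Choose a decomposition of a law $\nu$ with $\Psi(\nu)\ge c$ whose shadow has value less than $\Gamma_\Psi(c)+\varepsilon/2$. We make it rational in three steps.

1. Round the atoms up to nearby rationals in $[0,1]$.
2. Mix each $\nu_k$ with the same small mass at $1$. This strictly increases every tail probability $\bar\nu(u)$, $u<1$, that is less than $1$.
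3. Perturb the positive weights and masses to rationals, keeping the supports unchanged.

If the last perturbation is small enough, the new mixture dominates the original one, so its value is at least $c$. If all three are small, the new shadow $\mu$ still has value less than $\Gamma_\Psi(c)+\varepsilon/2$, by continuity.

Apply Theorem 3.4 with an error $\varepsilon'$ such that $\omega_\Psi(\varepsilon')\le\varepsilon/2$. In the Yes case, $\mathrm{OPT}_\Psi\ge c$. In the No case, the profile of any allocation $S$ is dominated by the empirical law of the numbers $\max\{F_i(S),\rho(\nu_{k(i)})\}$, which lies within distance $\varepsilon'$ of $\mu$. So $\Psi(S)\le\Gamma_\Psi(c)+\varepsilon$. ∎

The next lemma lets us guess the scale of the optimum.

**Lemma B.1.** *For $\eta\in(0,1)$, one can compute in polynomial time a list of numbers with the following property. For every allocation $T$ of size $K$ there is an allocation $T'$ of size $K$ such that, for all $i$, $F_i(T')\ge(1-\eta)F_i(T)$ and the list meets the interval $[(1-\eta)F_i(T'),F_i(T')]$.*

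*Proof.* In the set model, let $T'=T$, adding one element if $T$ is empty, and let $e$ maximize $F_i(\{e\})$ over $T'$. In the lottery model, let $T'$ follow $T$ with probability $1-\eta$ and be a uniform singleton otherwise, and let $e$ maximize $F_i(\{e\})$ over $\mathcal V$. In both cases, monotonicity and subadditivity give
$$\tfrac\eta nF_i(\{e\})\le F_i(T')\le KF_i(\{e\}).$$
Cover each of these $dn$ possible ranges by a geometric grid of ratio $1-\eta$, and add $0$. ∎

**Proof of Theorem 4.3.** By homogeneity, the infimum defining $\alpha(h)$ can be restricted to laws on $[0,1]$, where $\Psi_h$ is a criterion. The hardness follows from Theorem 4.2(ii), with $c=\Psi_h(\nu)$ for a nearly extremal $\nu$.

For the algorithm, let $\eta$ be a small constant multiple of $\varepsilon$. Apply Lemma B.1 to an optimal allocation, and let $u_1\ge\dots\ge u_d$ be the values of $T'$. Let $j_0$ be the least index with $\kappa:=h(j_0/d)>0$, and let $U=u_{j_0}$. Then $\Psi_h(T')\ge\kappa U$. Truncating the values at $U$ does not change $\Psi_h(T')$, since the ranks before $j_0$ have weight zero. We may assume $U>0$.

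Guess $\hat U\in[(1-\eta)U,U]$ from the list, and let $m=\lceil\eta^{-1}\ln(1/(\eta\kappa))\rceil$. Round each $u_j$ down to the set of levels
$$\{0\}\cup\{(1-\eta)^l\hat U:0\le l\le m\}.$$
The rounded value is at least $(1-\eta)\min(u_j,U)-\eta\kappa U$. So $\Psi_h$ keeps at least a fraction $1-2\eta$ of its value.

Next, let $\mathcal J$ consist of $0$ and, for each $0\le l\le m$, the least $j$ with $h(j/d)\ge(1-\eta)^l$. For each positive level, round down to $\mathcal J$ the number of values that reach this level. In (1), the integrand keeps at least a fraction $1-\eta$ of its value. We obtain a law $\nu$, dominated by the profile of $T'$, with $\Psi_h(\nu)\ge(1-4\eta)\mathrm{OPT}_{\Psi_h}$.

Given $\hat U$, this law is specified by a monotone map from $m+1$ levels to at most $m+2$ counts. There are at most $2^{2m+3}=(1/(\eta\kappa))^{O(1/\eta)}$ such maps, a polynomial number because $h$ is tame.

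Run SPLITSAT with accuracy $\eta$ on all these targets. Among the returned allocations, keep one whose shadow $\mu=\frac1d\sum_i\delta_{\rho(\nu_i)}$ maximizes $\Psi_h(\mu)$ up to a factor $1-\eta$. Each returned allocation has value at least $(1-\eta)\Psi_h(\mu)$. The run on $\nu$ returns a shadow with $\Psi_h(\mu)\ge\alpha(h)\Psi_h(\nu)$. The final ratio is therefore at least $(1-6\eta)\alpha(h)$. ∎

In the next two proofs, we represent a decomposition by a random class $k$ with law $(w_k)$ and a variable $X$ with conditional law $\nu_k$. The shadow is the law of $Z=\rho(\nu_k)$.

**Proof of Theorem 5.1.** The function $\check h$ is a convex distortion. By Proposition 3.3 and Fact A.4,
$$\Psi_h(Z)\ge\Psi_{\check h}(Z)\ge g(1)\Psi_{\check h}(\mathbb E[X|k])\ge g(1)\Psi_{\check h}(X)\ge g(1)c(h)\Psi_h(X).$$
This is the lower bound. Taking $X\equiv1$ gives $\alpha(h)\le g(1)$.

For the last bound, fix $s$ with $h(s)>0$. There are $s_1\le s_2$ and $y\in[0,1]$ such that
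$$s=(1-y)s_1+ys_2,\qquad\check h(s)=(1-y)h(s_1)+yh(s_2).$$
Decompose the Bernoulli($s$) law into $\delta_1$, Bernoulli($y$) and $\delta_0$, with weights $s_1$, $s_2-s_1$ and $1-s_2$. Then $\Psi_h(X)=h(s)$, while $\Psi_h(Z)\le\beta\Psi_h(\mathbb E[X|k])=\beta\check h(s)$. ∎

**Proof of Theorem 5.2.** Let $R$ be the maximum in the statement. We first treat $b=0$, so that $h=H$.

*Step 1: for $0\le t\le s\le1$,*
$$\frac{H(t)}{g(1)}+\frac{L(s-t)}\beta\le R\,H(s).\tag{10}$$
For fixed $t$, the left side is affine in $s$ and the right side is concave. The inequality holds at $s=t$ because $R\ge1/g(1)$, and at $s=1$ by the definition of $R$.

*Step 2: two-point laws.* Let $E$ be a union of classes, of probability $s$. Suppose that $Y$ vanishes outside $E$. Suppose also that in each class $k$ of $E$, it equals $1/g(y_k)$ with probability $y_k>0$, and $0$ otherwise. Let $t=\mathbb P(Y>0)=\mathbb E[y_k\mathbf 1_E]$, and write
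$$Y=\mathbf 1\{Y>0\}/g(1)+Y',\qquad Y'\ge0.$$
The function $y/g(y)=\frac y2+\frac y2\coth\frac{\beta y}2$ is convex and tends to $1/\beta$ at $0$. So $y/g(y)\le(1-y)/\beta+y/g(1)$ on $(0,1]$, which gives $\mathbb EY'\le(s-t)/\beta$. By subadditivity, the bound $H(u)\le Lu$, and (10),
$$\Psi_H(Y)\le H(t)/g(1)+L\,\mathbb EY'\le R\,H(s).$$

*Step 3: normalized laws.* Now suppose only that $Y$ vanishes outside $E$ and that its conditional law in each class of $E$ has $\rho=1$. Let $y_k(u)=\mathbb P(Y>u\,|\,k)$. Then $u\mapsto g(y_k(u))$ is a probability density. Let $u_k(\theta)$ be its quantile at $\theta\in(0,1)$, and define
$$Y_\theta=\mathbf 1_E\,\frac{\mathbf 1\{Y>u_k(\theta)\}}{g\big(y_k(u_k(\theta))\big)}.$$
A change of variable gives $\int_0^1Y_\theta\,d\theta=\int_0^\infty\mathbf 1\{Y>u\}\,du=Y$. There are finitely many distinct variables $Y_\theta$, and each has the form of Step 2. By the convexity of $\Psi_H$, we get $\Psi_H(Y)\le R\,H(\mathbb P(E))$.

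*Step 4: general laws.* We have $X=0$ almost surely on $\{Z=0\}$. Hence
$$X=\int_0^\infty\frac XZ\,\mathbf 1\{Z>z\}\,dz,$$
and this integral is a finite positive combination. By the homogeneity of $\rho$, each integrand has the form of Step 3, with $E=\{Z>z\}$. Subadditivity gives
$$\Psi_H(X)\le R\int_0^\infty H(\mathbb P(Z>z))\,dz=R\,\Psi_H(Z).$$

*Step 5: tightness.* Take a class of weight $t$ in which $X=1/g(1)$. Take a class of weight $1-t$ in which $X=1/g(y)$ with probability $y$, and $X=0$ otherwise. Then $Z\equiv1$, and
$$\Psi_H(X)=\frac{H(t+(1-t)y)}{g(1)}+\Big(\frac1{g(y)}-\frac1{g(1)}\Big)H((1-t)y).$$
As $y\to0$, this tends to $H(t)/g(1)+L(1-t)/\beta$. Thus $\alpha(H)=1/R$.

*Step 6: the case $b>0$.* Splitting one class into two identical ones if necessary, let $E$ be a union of classes of probability $1-b$ on which $Z$ takes its smallest values. For all $u$,
$$\mathbb P(Z>u,\,E)=(\mathbb P(Z>u)-b)_+,\qquad\mathbb P(X>u,\,E)\ge(\mathbb P(X>u)-b)_+.$$
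Applying Step 4 conditionally on $E$, we obtain
$$\Psi_h(X)\le\Psi_H(X|E)\le R\,\Psi_H(Z|E)=R\,\Psi_h(Z).$$
For tightness, give total weight $1-b$ to the example of Step 5, and add a class of weight $b$ in which $X$ is a sufficiently large constant. This class is then the part discarded from both $X$ and $Z$, so the ratio is unchanged.

*Trimmed means.* Here $H(t)=\min(1,t/\gamma)$ and $L=1/\gamma$, with $\gamma=(1-a-b)/(1-b)$. Since $g(1)<\beta$, the function being maximized increases on $[0,\gamma]$ and decreases on $[\gamma,1]$. Hence
$$R=\frac1{g(1)}+\frac{1-\gamma}{\beta\gamma}=\frac1{g(1)}+\frac a{\beta(1-a-b)}.\qquad∎$$

**Proof of Corollary 5.3.** Let $\eta$ be a small constant multiple of $\varepsilon$. By Lemma B.1, we can guess a number $c\ge(1-\eta)^2\,\mathrm{OPT}_{Q_p}$ such that some allocation of size $K$ has $p$-th quantile at least $c$. We may assume $c>0$. Run SPLITSAT on the target with mass $(\lceil pd\rceil-1)/d<p$ at $0$ and the remaining mass at $c$. This target is dominated by the profile of that allocation.

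Let $y_i=\nu_i(\{c\})$, so that $F_i(\hat S)\ge(1-\eta)c\,g(y_i)$. The average of $1-y_i$ is less than $p$. By Markov's inequality, fewer than $p'd$ objectives have $1-y_i\ge p/p'$. Hence $Q_{p'}(\hat S)\ge(1-\eta)c\,g(1-p/p')$. We return the output for the largest guess that is not declared infeasible.

For the hardness, take rationals $0<p_0<p$ and $p'<p_1<1$. Decompose the Bernoulli($1-p_0$) law into Bernoulli($1-p_0/p_1$) with weight $p_1$ and $\delta_1$ with weight $1-p_1$. Apply Theorem 3.4 with error $\zeta^2$, where $0<\zeta\le p_1-p'$.

In the Yes case, $\mathrm{OPT}_{Q_p}\ge1$. In the No case, for any allocation $S$, at most $\zeta d$ objectives exceed their shadow value by more than $\zeta$. So at least $(p_1-\zeta)d\ge p'd$ objectives have value at most $g(1-p_0/p_1)+\zeta$, and $Q_{p'}(S)$ is at most this number. It is less than $\alpha+\varepsilon$ when $p_0$ is close to $p$, $p_1$ is close to $p'$, and $\zeta$ is small. ∎
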